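\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,booktabs}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\TV}{TV}

\title{Tight Complexity Bounds and a Square-Root Law for Learning from Stored Solver Iterates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Square-Root Law for Learning from Solver Iterates}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Generative models for global search are trained on expensive solver runs, and a recent proposal is to store the last $k$ iterates of each run as extra data.
We determine, up to logarithmic factors, how many runs are needed under every deterministic or random rule that chooses the stored iterates in advance.
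The setting is $n$ steps of projected gradient descent on an unknown, possibly non-convex, box-constrained quadratic program in $d$ variables.
Learning the distribution of solutions to accuracy $\eps$ takes $\widetilde\Theta(d^2g/\eps)$ runs in the worst case, where $g$ is an explicit \emph{effective gap} of the rule.
Converged solutions alone have $g=n$, and storing the entire second half of every run only halves $g$.
One iterate stored at a uniformly random time gives $g=\Theta(\sqrt n)$.
More generally, $k$ random iterates give $g=\Theta(\sqrt{n/k})$, which is optimal.
We also quantify the effect of finite precision and prove a computational separation between the last $k$ iterates and a randomly placed block of iterates.
\end{abstract}

\section{Introduction}\label{sec:intro}

A non-convex problem can have many useful local minimizers, and a multi-start solver defines a probability distribution over them.
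Data-driven global search trains a generative model to reproduce this distribution, so that diverse initial guesses can be sampled for new instances~\cite{beeson2024,diffusolve}.
Each training example costs one solver run.

To lower this cost, the method GLENS~\cite{glens} also trains on the last $k$ iterates of each run, called the $k$-neighborhood path.
Li and Beeson~\cite{source} analyzed such data for projected gradient descent (PGD) on convex box-constrained quadratic programs (QPs).
Their generalization bound decays as $N^{-1/2}$ in the number $N$ of runs for every $k$.
It leaves open whether stored iterates reduce the number of runs that global search needs, and which iterates are worth storing.
Work on learned warm starts~\cite{sambharya} and on libraries of stored solutions~\cite{pan} does not address these questions either.

The closest results concern two extreme forms of supervision in other models.
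When only the output of an $n$-step computation is seen, the sample complexity can be linear in $n$, both for recurrent networks~\cite{koiran} and for autoregressive models~\cite{joshi,hanneke}.
When every step of an autoregressive model is seen, it is independent of $n$~\cite{hanneke,zli,altabaa}.
Interpolation suggests that $k$ stored iterates should save a factor of about $k$ at best.
We show that this is correct for deterministic rules and that random rules can save far more.

We prove three results.
First, for any family of box-constrained QPs with $p$ unknown coefficients, $\widetilde O(pg/\eps)$ runs suffice, where $g$ is the effective gap of the storage rule.
For one randomly timed iterate $g=\Theta(\sqrt n)$, although every run still has an unobserved stretch of $n/2$ steps.
Second, we give a matching lower bound for every rule.
It holds for a single non-convex instance and for all learners, including diffusion models.
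Since $n$ may be exponential in the dimension, one additional iterate per run can save an exponential factor.
Third, we show that a randomly placed block of iterates permits learning in polynomial time, while the $k$-neighborhood does not if one-way functions exist.

Section~\ref{sec:setup} describes the learning problem.
Section~\ref{sec:gap} defines the effective gap and states the main theorem.
Sections~\ref{sec:upper} and~\ref{sec:lower} prove the upper and lower bounds.
Section~\ref{sec:discussion} treats precision, computation, and convexity, and Section~\ref{sec:conclusion} concludes.

\section{Problem Setup and Background}\label{sec:setup}

\subsection{Parametric Optimization and Projected Gradient Descent}

For a problem parameter $\theta$, consider the QP
\begin{equation}\label{eq:qp}
\min_{x\in\R^d}\ \tfrac12x^TQ_w(\theta)x-b_w(\theta)^Tx
\quad\text{subject to}\quad x\in\mathcal C(\theta).
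\end{equation}
The set $\mathcal C(\theta)$ is a box, possibly one-sided.
The symmetric matrix $Q_w(\theta)$ may be indefinite.
Both $Q_w(\theta)$ and $b_w(\theta)$ are affine in a vector $w\in\R^p$ of model coefficients, and they may depend on $\theta$ in any measurable way.
The learner knows this parametric form, the box, and the step size $\eta$, but not the true coefficients $w^*$.

A \emph{state} is a pair $z=(\theta,x)$.
The run from $z$ consists of $n\ge2$ PGD steps,
\[
x^0=x,\qquad x^{t+1}=P_{\mathcal C(\theta)}\bigl(x^t-\eta(Q_w(\theta)x^t-b_w(\theta))\bigr),
\]
where $P_{\mathcal C}$ is the Euclidean projection.
We write $x^t(z;w)$ for the iterates and call $x^n$ the solution returned by the run.

In the \emph{basic family}, $\theta=(b,u)$, the box is $0\le x\le u$, the step size is $\eta=1$, and the unknown is a symmetric $Q$ with $\norm Q_2\le1$.
Thus $p=d(d+1)/2$.
In~\cite{source} the matrix $Q$ is part of $\theta$.
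We hide it because an unrestricted learner that knows the whole problem needs no data.

\subsection{Generative Learning Framework}

An \emph{input} $z=(\theta,x^0)$ is drawn by sampling $\theta$ from an unknown distribution $\cD$ and $x^0$ from a known initial guess distribution $\Gamma_\theta$.
Let $\mu_\theta$ be the law of $x^n(z;w^*)$ given $\theta$.
From the stored parts of $N$ independent runs, a learner builds a conditional generator $\hat\mu_\theta$.
Its \emph{risk} is the expected total variation distance
\[
\mathbb E\,\TV(\hat\mu_\theta,\mu_\theta),
\]
where the expectation is over the data and a new $\theta\sim\cD$.
Logarithms are in base two, and $\widetilde O$ and $\widetilde\Theta$ hide powers of $\log(pdn/\eps)$.

\section{Analysis of Stored Solver-Iterate Data}\label{sec:gap}

We measure a storage rule by how likely it is to observe a given stretch of a run.

\begin{definition}[Retention rule and effective gap]
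A retention rule is a random set $K\subseteq\{0,\dots,n\}$ that contains $0$ and $n$.
For each training run, a new copy of $K$ is drawn independently of everything else, and the learner receives $\theta$ and $\{(t,x^t):t\in K\}$.
A window is a set of consecutive times in $\{1,\dots,n\}$.
For $1\le\ell\le n$, let
\[
q(\ell):=\min_{W\text{ a window},\ |W|=\ell}\Pr(K\cap W\ne\emptyset).
\]
The effective gap of the rule is $g:=\min\{\ell:\ell\,q(\ell)\ge1\}$.
\end{definition}

Let $N_K(\eps)$ be the least $N$ for which some learner has risk at most $\eps$ for all $Q$, $\cD$, and $\Gamma$ in the basic family.

\begin{theorem}[Number of solver runs]\label{thm:main}
There are absolute constants $c,C>0$ with the following property.
Let $d\ge C$, $C\log^2(dn)\le n\le2^{cd}$, and $0<\eps\le1/8$.
Then every retention rule satisfies
\[
\frac{c}{\log^2(dn)}\cdot\frac{d^2g}{\eps}\ \le\ N_K(\eps)\ \le\ C\log^2(dn/\eps)\cdot\frac{d^2g}{\eps}.
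\]
If $g\ge C\log^2(dn)$, the lower bound improves to $cd^2g/\eps$.
\end{theorem}

The two bounds follow from Theorems~\ref{thm:upper} and~\ref{thm:lower}.
The effective gap is easy to compute.

\begin{proposition}[Optimal rules]\label{prop:gap}
For a deterministic rule, $g$ is the largest difference between consecutive elements of $K$.
For an integer $1\le k\le n$, storing $k$ independent uniform times from $\{1,\dots,n\}$ gives $g\le\lceil\sqrt{2n/k}\,\rceil$.
Every rule that stores at most $k$ intermediate iterates on average has $g\ge\sqrt{n/(2k)}$.
\end{proposition}

\begin{proof}
For a deterministic rule, $q(\ell)$ is $1$ if $\ell$ is at least the largest difference and $0$ otherwise.
For uniform times, $q(\ell)\ge1-e^{-k\ell/n}\ge\frac12\min\{1,k\ell/n\}$.
For the last claim, $\{1,\dots,n-1\}$ contains $\lfloor(n-1)/g\rfloor$ disjoint windows of length $g$, and each is hit with probability at least $1/g$.
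Hence $\lfloor(n-1)/g\rfloor\le kg$, so $n\le kg^2+g\le2kg^2$.\qed
\end{proof}

\begin{table}[t]
\centering
\caption{Worst-case number of solver runs, up to logarithmic factors, for $1\le k<n$.}
\label{tab:rules}
\begin{tabular}{l@{\qquad}l}
\toprule
Intermediate iterates stored & Number of runs\\
\midrule
None & $d^2n/\eps$\\
The last $k$ ($k$-neighborhood) & $d^2(n-k)/\eps$\\
$k$ evenly spaced (best deterministic rule) & $d^2n/(k\eps)$\\
$k$ uniformly random (best rule) & $d^2\sqrt{n/k}\,/\eps$\\
All & $d^2/\eps$\\
\bottomrule
\end{tabular}
\end{table}

Table~\ref{tab:rules} collects the consequences.
One random iterate has the same effect as about $\sqrt n$ evenly spaced ones.
To match it, a $k$-neighborhood must contain all but about $\sqrt n$ iterates of the run.

\section{Generalization Bounds Based on Candidate Lists}\label{sec:upper}

The usual way to bound the complexity of a piecewise polynomial iteration is to count its branching patterns~\cite{goldberg,koiran}.
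Applied between consecutive stored iterates, this gives a bound proportional to the longest unobserved stretch.
We instead keep a list of about $2^\lambda$ candidates for each iterate.
A stored iterate that is missing from its list carries about $\lambda$ bits of information, so few are missing.
Because the stored times are drawn independently of the run, most runs must then pass through listed states frequently.
Such runs can be cut into short pieces that start at listed states, which reduces the number of branching patterns.
Shorter lists then suffice, and the argument repeats.

Lists as an intermediate step of learning appear in~\cite{brukhim}.
Our weight updates are variants of weighted majority~\cite{littlestone}, and a related doubling update is used in~\cite{demos}.
We need three standard facts about polynomials of degree at most $\Delta\ge1$ in $p$ variables.
\begin{enumerate}
\item[(F1)] $M$ such polynomials take at most $(8e\Delta M)^p$ sign vectors in $\{-,0,+\}^M$ on $\R^p$~\cite{warren,goldberg}.
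\item[(F2)] Their common real zero set has at most $(2\Delta)^p$ connected components~\cite{milnor}.
\item[(F3)] Let $V\subseteq\mathbb C^p$ be an irreducible variety on which such a polynomial $P$ does not vanish identically. The irreducible components of $V\cap\{P=0\}$ have smaller dimension than $V$, and their degrees sum to at most $\Delta\deg V$~\cite{heintz}.
\end{enumerate}

Fix $\ell$ with $q(\ell)>0$, and put $\Lambda:=\log(64pdn(N+1))$.
Given a new $\theta$, our generator draws $x^0\sim\Gamma_\theta$ and predicts the solution for the test input $z_{N+1}=(\theta,x^0)$.
By coupling, its risk is at most the probability that this prediction is wrong.
Let $Z:=\{z_1,\dots,z_{N+1}\}$ be the unordered set of training and test inputs.
The learner starts from $Z$ and reads the training runs in order.
Unspecified choices are made by a fixed measurable rule.

\subsection{Counting Models of the Runs}

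\begin{definition}[Table, catalog, and cover]
A table $\Phi$ assigns to each $z$ in a set $\dom\Phi\subseteq Z$ polynomial maps $\Phi_{z,1},\dots,\Phi_{z,n}:\R^p\to\R^d$ of degree at most $n$.
A catalog is a finite set $\cF$ of tables, with a table $\Phi^w\in\cF$ for each $w\in\R^p$, such that
\[
\Phi^w_{z,t}(w)=x^t(z;w)\qquad\text{for all }z\in\dom\Phi^w,\ 1\le t\le n.
\]
A set $Y$ of states covers $z=(\theta,x^0)$ under $w$ if every window of length $\ell$ contains a time $t$ with $(\theta,x^t(z;w))\in Y$.
\end{definition}

\begin{lemma}[Small catalogs]\label{lem:catalog}
\begin{enumerate}
\item[(a)] There is a catalog with $\dom\Phi^w=Z$ for all $w$ and $\log|\cF|\le pn\Lambda$.
\item[(b)] For each finite set of states $Y\supseteq Z$, there is a catalog in which $\dom\Phi^w$ is the set of inputs covered by $Y$ under $w$, and
\[
\log|\cF|\le p\bigl(2\log|Y|+(\ell+2)\Lambda\bigr).
\]
\end{enumerate}
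\end{lemma}

It is essential that $\log|Y|$ and $\ell$ enter part (b) additively.
We obtain this from a perturbation argument of the kind used to sample sign conditions~\cite{bpr}.

\begin{proof}
The \emph{pattern} of a PGD step is the vector of at most $2d$ signs that compare the unprojected point with the bounds of the box.
Given the starting state and the patterns of the first $t$ steps, $x^t$ is a fixed polynomial in $w$ of degree at most $t$.
Applying (F1) once per step, the number of joint patterns of $t$ steps from $m$ given states, as $w$ varies, is at most
\begin{equation}\label{eq:patterns}
(44mdt)^{pt}.
\end{equation}
Taking $t=n$ and the states in $Z$ proves (a).

For (b), let $m=|Y|$.
Run $\ell$ steps from each $z=(\theta,x)\in Y$.
At step $t$, record the pattern and then the sign of $\norm{x^t(z;w)-x'}_2^2$ for each $(\theta,x')\in Y$.
Call the whole record the \emph{transcript} of $w$.
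Each entry is the sign of a polynomial in $w$ of degree at most $2\ell$.
This polynomial is determined by $z$, the position of the entry, and the patterns previously recorded for $z$.

A transcript determines a table.
Follow the run from an input until it next visits $Y$, restart from the visited state, and repeat.
This decides whether the input is covered.
If it is, each iterate is expressed as a polynomial in $w$ through the preceding visit.
It remains to count transcripts.

There are finitely many.
Choose a representative $w$ for each, and let $\nu>0$ be smaller than every nonzero $|P(w)|$, where $w$ is a representative and $P$ is a polynomial in its transcript.
For every polynomial $P$ that occurs, choose levels $0<a_P<a_P'<\nu$.
We require that no point of $\R^p$ satisfies $|P|\in\{a_P,a_P'\}$ for $p+1$ distinct $P$.
Almost every choice works, since a polynomial image of $\R^p$ in $\R^{p+1}$ has measure zero.

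Given a transcript, replace its conditions $P>0$, $P<0$, and $P=0$ by $P\ge a_P'$, $P\le-a_P'$, and $-a_P\le P\le a_P$, respectively.
These inequalities define a closed set $B$ that contains the representative.
Different transcripts give disjoint sets, because at their first difference they assign different signs to the same polynomial.

Choose a point of $B$ at which as many inequalities as possible are tight, and let $I$ be the system of these equations.
Then $|I|\le p$.
Let $S$ be the connected component of the solution set of $I$ that contains the chosen point.
By maximality, all other inequalities are strict at every point of $S\cap B$.
So $S\cap B$ is both open and closed in $S$, and $S\subseteq B$.
Therefore $(I,S)$ determines the transcript.

To specify $I$, give for each equation a state in $Y$, one of at most $\ell(2d+m)$ positions, and one of the four levels $\pm a_P,\pm a_P'$.
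Then give the joint pattern of these at most $p$ states.
By~\eqref{eq:patterns} and (F2), the number of transcripts is at most
\[
\bigl(1+4m\ell(2d+m)\bigr)^p(44pd\ell)^{p\ell}(4\ell)^p\le(52m^2d\ell^2)^p(44pd\ell)^{p\ell}.
\]
Taking logarithms proves (b).\qed
\end{proof}

\subsection{Learning Lists and Predicting Solutions}

A \emph{stage} of the learner starts from a catalog $\cF$ and reads the next $N'$ runs.
The catalog may depend on $Z$ and on the runs read in earlier stages.
Write $\Phi^*:=\Phi^{w^*}$.

An \emph{expert} is a pair $(\Phi,V)$, where $\Phi\in\cF$ and $V\subseteq\mathbb C^p$ is an irreducible variety.
Each stage begins with the experts $(\Phi,\mathbb C^p)$, each of weight $1/|\cF|$.
An expert \emph{votes} for $x\in\R^d$ at $(z,t)$ if $z\in\dom\Phi$ and $\Phi_{z,t}$ is identically $x$ on $V$.

To \emph{refine} by an observed iterate $x$ at $(z,t)$, consider each expert for which $\Phi_{z,t}$ is defined and is not constant on $V$.
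Take a coordinate $i$ in which it is not constant.
Replace the expert by the experts $(\Phi,V')$, where $V'$ ranges over the irreducible components of $V\cap\{(\Phi_{z,t})_i=x_i\}$.
Give each the old weight times $\deg V'/(n\deg V)$.
By (F3), the total weight does not increase.

The \emph{true expert} starts as $(\Phi^*,\mathbb C^p)$.
Whenever it is refined, we follow a component that contains $w^*$, which exists by the definition of a catalog.
Its votes are always correct.
It is refined at most $p$ times, since each refinement lowers the dimension.
The degree ratios telescope, so all refinements together multiply its weight by at least $n^{-p}$.

We will use the following symmetry.
Just before run $i$ is read, $\Phi^*$ and the weighted experts are functions of $Z$ and the earlier runs.
Exchanging $z_i$ with $z_{N+1}$ changes none of these objects and preserves the joint law of the inputs.
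Hence $z_i$ and $z_{N+1}$ have the same joint law with these objects.

\begin{lemma}[Listing stage]\label{lem:list}
For each $\lambda>0$, a stage can produce a set of states $Y\supseteq Z$ with $\log|Y|\le\lambda+3\Lambda$ such that
\[
\Pr\bigl(z_{N+1}\in\dom\Phi^*\text{ and $Y$ does not cover $z_{N+1}$ under $w^*$}\bigr)\le\frac{M}{q(\ell)N'},
\]
where $M:=p+(\log|\cF|+p\log n)/\lambda$.
\end{lemma}

\begin{proof}
The current \emph{list} at $(z,t)$ consists of the points whose voters have total weight at least $2^{-\lambda}$.
When a run with input $z$ is read, look for the first stored time $t\ge1$ whose iterate $x^t$ is not on the list at $(z,t)$.
If there is one, \emph{update} as follows: multiply the weights of the voters for $x^t$ by $2^\lambda$, and refine by this iterate.

An update adds less than $1$ to the total weight.
So before each run of the stage, every list has at most $N'2^\lambda$ points.
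Let $Y$ consist of $Z$ and all states $(\theta,x)$ such that $x$ is on the list at some $((\theta,x^0),t)$ at one of these $N'$ moments.
Then $|Y|\le(N+1)(1+nN^22^\lambda)\le2^{\lambda+3\Lambda}$.

Consider an update on an input in $\dom\Phi^*$.
Either the true expert is refined, or it votes for $x^t$.
In the second case, its weight is below $2^{-\lambda}$ before the update and below $1$ after it.
If the second case occurs $r$ times, then $2^{r\lambda}n^{-p}/|\cF|\le1$.
Hence at most $M$ updates occur on inputs in $\dom\Phi^*$.

Call an input \emph{bad} at a given moment if it lies in $\dom\Phi^*$ and, in some window of length $\ell$, none of its true iterates is on the corresponding list.
Whether $z_i$ is bad just before run $i$ does not depend on the stored times of run $i$.
If it is bad, an update therefore occurs with conditional probability at least $q(\ell)$.
Summing over the runs of the stage and using the symmetry above,
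\[
\sum_i\Pr(z_{N+1}\text{ is bad before run }i)=\sum_i\Pr(z_i\text{ is bad before run }i)\le\frac M{q(\ell)}.
\]
On the event in the lemma, $z_{N+1}$ is bad at all $N'$ moments.\qed
\end{proof}

\begin{lemma}[Prediction stage]\label{lem:predict}
A stage can produce a prediction $\hat x$ such that
\[
\Pr\bigl(z_{N+1}\in\dom\Phi^*\text{ and }\hat x\ne x^n(z_{N+1};w^*)\bigr)\le\frac{p+\log|\cF|+p\log n}{N'}.
\]
\end{lemma}

\begin{proof}
For an input $z$, predict a point with the largest total vote at $(z,n)$, or $x^0$ if no expert votes.
After a wrong prediction on a training run, delete the voters for the predicted point, double the weights of the voters for $x^n$, and refine by $x^n$.
The total weight never exceeds $1$, and the true expert is never deleted.
At each mistake on an input in $\dom\Phi^*$, the true expert is refined or doubled.
So there are at most $p+\log|\cF|+p\log n$ such mistakes.
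Predict for $z_{N+1}$ with the experts held just before a uniformly random run of the stage.
The symmetry above gives the bound.\qed
\end{proof}

\begin{theorem}[Upper bound]\label{thm:upper}
For every family~\eqref{eq:qp}, every retention rule, and every $\ell$ with $q(\ell)>0$, there is a learner whose risk, for all $w^*$, $\cD$, and $\Gamma$, is at most
\[
\frac pN\left(\frac{36\lceil\log n\rceil^2}{q(\ell)}+42\,\ell\Lambda\right).
\]
In particular, $O\bigl(pg\log^2(pdn/\eps)/\eps\bigr)$ runs suffice for risk $\eps$.
\end{theorem}

\begin{proof}
Let $J=\lceil\log n\rceil$.
We may assume $N\ge2J$, since otherwise the bound exceeds $1$.
We perform $J$ listing stages, each with $N'=\lfloor N/(2J)\rfloor\ge N/(4J)$ runs, and build catalogs $\cF_0,\dots,\cF_J$ with $\log|\cF_j|\le pH_j$.

Lemma~\ref{lem:catalog}(a) gives $\cF_0$ with $H_0=n\Lambda$.
Given $\cF_j$, apply Lemma~\ref{lem:list} with $\lambda=H_j/4$, and apply Lemma~\ref{lem:catalog}(b) to the resulting set $Y$.
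This gives $\cF_{j+1}$ with
\[
H_{j+1}=\tfrac12H_j+(\ell+8)\Lambda.
\]
Thus $H_J\le\Lambda+2(\ell+8)\Lambda\le19\ell\Lambda$.
Also $H_j\ge\Lambda\ge\log n$, so $M\le9p$ in every stage.

The test input lies in the domain of the true table of $\cF_0$.
By Lemma~\ref{lem:list} and a union bound, it lies outside the domain of the true table of $\cF_J$ with probability at most $9pJ/(q(\ell)N')\le36pJ^2/(q(\ell)N)$.
At least $N/2$ runs remain.
Lemma~\ref{lem:predict}, applied to them and to $\cF_J$, adds at most $42p\ell\Lambda/N$ to the error probability.
For the last claim, take $\ell=g$ and use $1/q(g)\le g$.\qed
\end{proof}

The bound requires no convexity, contraction, or margin, and it does not depend on the number of local minimizers.
The learner is not computationally efficient.

\section{Hard Examples of PGD Trajectories}\label{sec:lower}

We now construct a QP in which each of $\Omega(d^2)$ entries of $Q$ encodes many bits.
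The initial guess selects one bit.
PGD extracts it during a prescribed window and then erases the intermediate results exactly.
Encoding bits in a weight is a standard device for recurrent networks~\cite{siegelmann,koiran}.
Graded scales and clocks have been used to make symmetric systems compute in~\cite{sima,fearnley}.
Here the erasure must be exact, since any residue in a stored iterate could reveal the other bits.

\begin{lemma}[Extraction within a window]\label{lem:gadget}
There are absolute constants $c_0,C_0>0$ with the following property.
Let $d\ge C_0$, $n\le2^{c_0d}$, and $h=\lfloor d/8\rfloor$.
Let $A\ge1$ be an integer and $W$ a window with $|W|\ge C_0(A+\log^2(dn))$.
A query is either null or a triple $(i,j,a)$ with $1\le i,j\le h$ and $0\le a<A$.
There are vectors $b,u$, an initial guess for each query, and a matrix $Q_\sigma$ in the basic family for each array of bits $\sigma=(\sigma_{ija})$, such that:
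\begin{enumerate}
\item[(a)] The null run does not depend on $\sigma$. The run for $(i,j,a)$ depends only on the bits $(\sigma_{ija'})_{a'}$. Its solution, and its iterates at times outside $W$, depend only on $\sigma_{ija}$.
\item[(b)] Every solution $x^n$ is a strict local minimizer. Solutions for different queries, or for different values of the queried bit, are at distance at least $1$.
\item[(c)] Each of the $n$ steps has length at least $1/(4n)$. The entries of $Q_\sigma$ are fractions with $O(A+\log^2(dn))$ bits.
\end{enumerate}
\end{lemma}

\begin{proof}
We call the coordinates \emph{units} and normalize them as $y_i=x_i/u_i$.
With $\clip$ denoting projection onto $[0,1]$, a PGD step replaces $y_i$ by the $\clip$ of its \emph{drive}
\[
y_i-\sum_jQ_{ij}\frac{u_j}{u_i}y_j+\frac{b_i}{u_i}.
\]
The vector $b$ supplies any desired constant terms.
Unspecified entries of $Q$ are zero.
All units except the query units below start at $0$.

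\smallskip\noindent\emph{Step 1: directed links.}
Put $L=\lceil\log n\rceil$, $\xi=n^{-4}$, and $\kappa=\xi/(3dn)$.
A unit at \emph{level} $m$ has $u_i=\kappa^m$.
A \emph{link} of weight $\alpha$ from $j$ to a unit $i$ of higher level is the entry $Q_{ij}=Q_{ji}=-\alpha u_i/u_j$.
It adds $\alpha y_j$ to the drive of $i$ and a reverse term $\alpha(u_i/u_j)^2y_i$ to the drive of $j$.
All weights will satisfy $|\alpha|\le3n$.
So the links contribute at most $\xi$ to each absolute row sum of $Q$, and the reverse terms change each drive by at most $\xi$.
A \emph{memoryless} unit has $Q_{ii}=1-\xi$, so its own value contributes at most $\xi$ to its drive.
The \emph{ideal drive} omits these two contributions.

\smallskip\noindent\emph{Step 2: the controller.}
Let $t_1=\min W+L+3A+2$ and $t_0=t_1-3a-2$, so that $t_0\ge\min W+L+3$.
The controller consists of the following units, described by their ideal drives.
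All except the timer and the query units are memoryless.
\begin{itemize}
\item \emph{Timer} (level $0$). Its value $\tau$ has drive $\tau+\delta$, where $\delta=1/(n-\frac12)$. Ideally $\tau(t)=\delta t$ for $t<n$.
\item \emph{Query units} (level $0$). These have drive $\frac32y-\frac14$, so they keep an initial value of $0$ or $1$. The initial guess stores in them the indicator vectors of $i$ and $j$ and the binary digits of $a$. For the null query they are all $0$.
\item \emph{Step gates} (level $1$). The gate $S_r$ has drive $3(\tau/\delta+2-r)-1$, so $S_r(t)=\mathbf 1[t\ge r]$. We use $r=t_0+e$ and $r=t_1+e$ for $-2\le e\le0$. Each such $r$ is an affine function of the digits of $a$.
\item \emph{Folding pairs} (pair $m$ at level $m+1$, for $1\le m\le L$). The two units of pair $m$ have drives $2v_{m-1}-4S_{t_1}$ and $2v_{m-1}-1-4S_{t_1}$. Here $v_m$ is the value of the first unit minus that of the second, and $v_0=(\tau/\delta+\frac14)/(3\cdot2^{L-1})$.
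\item \emph{Phase gates} (level $L+2$). There are two, with drives $\frac12+9(v_L-\frac13)$ and $\frac12+9(v_L-\frac23)$.
\item \emph{Enable gates} (level $L+3$). Each computes a conjunction of step gates, phase gates, query units, and their negations. Its drive is $2$ minus three times the number of false literals.
\end{itemize}
Until $S_{t_1}$ switches them off, the pairs apply the tent map $v\mapsto\dist(2v,2\mathbb Z)$ on $[0,1]$.
So for $L\le t\le t_1$, ideally
\[
v_L(t)=\tfrac23\dist\bigl(t-L+\tfrac14,\,3\mathbb Z\bigr),
\]
which equals $\frac16,\frac56,\frac12$ for $t-L\equiv0,1,2\pmod3$.
At all other times $v_L=0$.
Hence, for $L<t\le t_1$, each residue of $t$ modulo $3$ is described by a conjunction of phase gate literals.
Moreover, along the ideal trajectory the drive of every gate is at most $-1$ or at least $2$.

We claim that the gates and query units take exactly their ideal values in the actual run.
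Suppose this holds up to time $t\le n$.
Each step adds an error of at most $2\xi$ to a drive, and $\clip$ is $1$-Lipschitz.
So the timer has error at most $2\xi n$.
The largest errors $E_m$ of the units in pair $m$ satisfy $E_1\le6\xi n$ and $E_{m+1}\le4E_m+2\xi$, whence $E_L\le8\xi n^3=8/n$.
Thus every gate drive has error $O(1/n)$, which is below $\frac12$ for large $C_0$, and every query drive has error below $\frac14$.
This proves the claim by induction.
The timer bound also shows that $\tau$ increases by at least $1/(4n)$ in each of the $n$ steps and that $\tau(n)=1$.

Only the enable gates will be coupled to units outside the controller.
Since their values are exact, the entire controller trajectory is independent of $\sigma$.

\smallskip\noindent\emph{Step 3: the workspace.}
Let $\phi(z)=3|z|-2$.
Its inverse branches $z\mapsto\pm(z+2)/3$ map $[-1,1]$ onto $\pm[\frac13,1]$.
Composing $3A$ of them, starting at $1$ and ending with the positive branch, we obtain a number $\omega_{ij}\in[\frac13,1]$ that depends only on $(\sigma_{ija})_a$ and satisfies
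\[
\phi^{3a+1}(\omega_{ij})\in(2\sigma_{ija}-1)\cdot[\tfrac13,1]\qquad(0\le a<A).
\]
Put $\omega_{i0}=1$ and $\gamma=1/64$.

The workspace lies at level $L+4$, with upper bound $s=\kappa^{L+4}$.
It has row units $U_1,\dots,U_h$, column units $X_0,\dots,X_h$, three ring layers $(P_m,M_m,R_m)$ indexed by $m$ modulo $3$, and a read unit $O$.
On the workspace we set $Q=-G$, where $G$ is the symmetric matrix whose nonzero entries are the following coefficients and their transposes:
\begin{align*}
X_j&\leftarrow\tfrac\gamma h\textstyle\sum_i\omega_{ij}U_i, & O&\leftarrow\gamma P_0,\\
P_0&\leftarrow\tfrac\gamma h\bigl(3\textstyle\sum_{j\ge1}X_j-2X_0\bigr), & R_0&\leftarrow\tfrac\gamma hX_0,\\
P_{m+1}&\leftarrow\gamma(3P_m+3M_m-2R_m), & R_{m+1}&\leftarrow\gamma R_m.
\end{align*}
In addition, each $M_m$ receives the negatives of the expressions displayed for $P_m$.
No pair of units is assigned twice, and the absolute row sums of $G$ are at most $20\gamma<\frac12$.

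Each workspace unit also has a link of weight $4$ from its own enable gate.
Its constant term is $-3$ for a row unit and $-4$ otherwise.
Call it \emph{open} at time $t$ if that gate equals $1$ at time $t-1$.
We choose the conjunctions so that exactly the following units are open:
\begin{itemize}
\item $U_i$ at time $t_0$, and $X_j$ and $X_0$ at time $t_0+1$;
\item ring layer $(t-t_1)\bmod3$ at each time $t$ with $t_0+2\le t\le t_1$;
\item $O$ at time $t_1+1$.
\end{itemize}
For the null query, no row unit and no $X_j$ with $j\ge1$ opens.

Finally, an \emph{output unit} $y_{\rm out}$ has upper bound $1$, diagonal entry $-\frac12$, and entry $-s/4$ with $O$.
Its drive is
\[
\tfrac32y_{\rm out}+\tfrac14s^2O-\beta,\qquad\beta:=s^2\gamma^{3A}/(48h^2),
\]
and it adds $y_{\rm out}/4$ to the drive of $O$.
We have used at most $6h+3L+O(1)\le d$ units.
The remaining units have $u_i=1$ and $b_i=-1$ and stay at $0$.
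Every absolute row sum of $Q$ is at most $1$, so $\norm Q_2\le1$.

\smallskip\noindent\emph{Step 4: the trajectory.}
A workspace unit that is not open receives a drive of at most $1+\frac12+\frac14-3<0$ and is exactly $0$.
Only one layer is open at a time, so each layer receives input only from the layer that preceded it.
For the null query, the workspace and the output unit stay at $0$.

For the query $(i,j,a)$, we have $U_i=1$ at time $t_0$ and $(X_j,X_0)=\frac\gamma h(\omega_{ij},1)$ at time $t_0+1$.
By induction, the open ring layer at time $t_0+2+r$ equals
\[
(\gamma/h)^2\gamma^r\bigl(\max\{z,0\},\max\{-z,0\},1\bigr),\qquad z=\phi^{r+1}(\omega_{ij}).
\]
At time $t_1$ we have $r=3a$, and the open layer is layer $0$.
If $\sigma_{ija}=0$, then $O$ and $y_{\rm out}$ remain $0$.
If $\sigma_{ija}=1$, then $O(t_1+1)\ge\gamma^{3A}/(3h^2)$, so $y_{\rm out}(t_1+2)\ge3\beta$.
From then on, $y_{\rm out}-2\beta$ grows by a factor $\frac32$ per step until $y_{\rm out}=1$.
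This takes $O(\log(1/\beta))=O(A+\log^2(dn))$ steps.

For large $C_0$, it follows that the workspace is zero outside $W$, that $y_{\rm out}=0$ before $W$, and that $y_{\rm out}=\sigma_{ija}$ from time $\max W-1$ onward.
This proves (a).
At time $n$, every unit is either $0$ with a negative drive or $1$ with a drive above $1$.
So $x^n$ is a vertex at which all nonzero feasible directions have a positive directional derivative, and it is a strict local minimizer.
The query and output units have upper bound $1$, which gives the separation in (b).
The timer and the formulas for the entries give (c).\qed
\end{proof}

\begin{theorem}[Lower bound]\label{thm:lower}
Under the assumptions of Theorem~\ref{thm:main}, $N_K(\eps)=\Omega(d^2/\eps)$.
If $g\ge C\log^2(dn)$, then $N_K(\eps)=\Omega(d^2g/\eps)$.
Both bounds hold with $\cD$ concentrated on one known parameter.
\end{theorem}

\begin{proof}
Take $W$ and $A$ as in Lemma~\ref{lem:gadget}, and let $q_W=\Pr(K\cap W\ne\emptyset)$.
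Let $\Gamma$ give mass $\pi=8\eps/(h^2A)$ to each triple and the remaining mass to the null query.
Draw $\sigma$ uniformly at random.

Call $(i,j,a)$ \emph{hidden} if no training run has this query, and no training run with a query of the form $(i,j,a')$ stores a time in $W$.
A triple fails to be hidden with probability at most $8\eps N(1/A+q_W)/h^2$.
This is at most $\frac12$ if
\begin{equation}\label{eq:few}
N\le\frac{h^2}{16\eps(1/A+q_W)}.
\end{equation}
By Lemma~\ref{lem:gadget}(a), the bit of a hidden triple is uniform given the data.
Suppose the generator puts masses $m_0$ and $m_1$ on its two possible solutions.
Averaged over the bit, these two points contribute
\[
\tfrac12(|m_0-\pi|+m_1)+\tfrac12(|m_1-\pi|+m_0)\ge\pi
\]
to $2\TV$.
Summing over triples, the average risk under~\eqref{eq:few} is at least $\frac14h^2A\pi=2\eps$.

The choice $A=1$ and $W=\{1,\dots,n\}$ gives the first bound.
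For the second, the definition of $g$ provides a window of length $g-1$ with $q_W<1/(g-1)$.
Take $A=\lfloor(g-1)/(2C_0)\rfloor$.
For large $C$, Lemma~\ref{lem:gadget} applies, and~\eqref{eq:few} shows that $N_K(\eps)>h^2A/(32\eps)$.\qed
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.
The lower bound does not rely on the strictness of total variation.
The possible solutions are at mutual distance at least $1$, so rounding each generated sample to the nearest one shows that the expected $1$-Wasserstein error under~\eqref{eq:few} is at least $\eps$.
It also covers the residual stopping test of~\cite{source}.
With a tolerance below $1/(4n)$, every run above stops at step $n+1$ with $x^{n+1}=x^n$, so its $k$-neighborhood path lies among $x^{n-k},\dots,x^n$.

\section{Discussion on Precision and Computation}\label{sec:discussion}

The hard instances use entries with about $g$ bits, and this is unavoidable.
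Suppose the entries of $Q$ are known to be fractions with at most $B$ bits, where $B\ge C\log^2(dn)$.
There are $2^{O(d^2B)}$ candidates, so any candidate consistent with the observed runs has risk $O(d^2B/N)$ by a union bound.
Taking $A$ proportional to $\min\{g,B\}$ in the proof of Theorem~\ref{thm:lower} then shows that the number of runs is
\[
\widetilde\Theta\bigl(d^2\min\{g,B\}/\eps\bigr).
\]

At polynomial precision, the statistical savings are therefore polynomial.
The choice of iterates can still decide whether learning is tractable.
Define the \emph{random block rule} by splitting the $n$ steps into $\lceil n/k\rceil$ blocks of at most $k$ consecutive steps and storing the at most $k+1$ iterates of a uniformly random block.
Part (a) below uses the support-constraint argument of~\cite{calafiore}; see also the use of stable compression in~\cite{hanneke}.
Part (b) embeds the hard distributions of~\cite{kearns} in PGD.

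\begin{theorem}[Computational separation]\label{thm:comp}
\begin{enumerate}
\item[(a)] For every family~\eqref{eq:qp} with the random block rule, solving one convex QP in $w$ yields a generator with risk at most $p\lceil n/k\rceil/(N+1)$.
\item[(b)] Assume that there are one-way functions secure against polynomial-size circuits. Fix $0<\alpha\le1$, let $n$ be polynomial in $d$, and let $K$ be deterministic with $g\ge d^\alpha$. No polynomial-time learner that outputs a sampling circuit achieves risk at most $1/4$ on all instances of the basic family with polynomial bit length.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) The coefficients $w$ that reproduce an observed step form a polyhedron, since each coordinate gives a linear equation or inequality.
So each stored block defines a polyhedron containing $w^*$.
Let $\hat w$ be the point of least norm in the intersection of these $N$ polyhedra, and generate by running PGD with $\hat w$.

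Add the polyhedron of a random block of the test run, and let $w'$ be the point of least norm in all $N+1$ polyhedra.
Apply Helly's theorem to them together with the open ball $\{w:\norm w_2<\norm{w'}_2\}$.
It shows that $w'$ is already the point of least norm for some $p$ or fewer of the polyhedra.
Removing any other polyhedron leaves $w'$ unchanged.
By exchangeability, $\hat w$ violates the test polyhedron with probability at most $p/(N+1)$.
If $\hat w$ predicts the wrong solution, it fails on some step of the true test run, and the random block contains this step with probability at least $1/\lceil n/k\rceil$.

(b) The assumption gives pseudorandom functions $F_\zeta:\{0,1\}^m\to\{0,1\}$ with keys $\zeta\in\{0,1\}^m$~\cite{hill,ggm}.
They are computed from the key and the argument by a circuit of $D=m^{O(1)}$ conjunctions of literals, with $D\ge m$.
Take $m$ to be a small power of $d$, so that $D\log(dn)=o(d^\alpha)$.
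Let $W$ be a window of length $g-1$ that misses $K$, and put $r=\min W$ and $r'=r+D+2$.

Use the timer, step gates, and $m$ query units as in Lemma~\ref{lem:gadget}, with a uniformly random query $v\in\{0,1\}^m$.
Represent key bit $j$ by a gate with drive $3\zeta_j(S_r-S_{r'})-1$, so that the key enters only $Q$.
Place each conjunction of the circuit on a new level, with the extra literals $S_r$ and $\neg S_{r'}$.
The circuit output is correct at time $r'-1$, and all these gates vanish outside $[r+1,r']$.
Let $O$ be a last gate, on a new level, that computes the conjunction of the circuit output, $S_{r'-1}$, and $\neg S_{r'}$.
Attach the output unit as before, with $s$ the upper bound of $O$ and $\beta=s^2/16$.
It changes the drive of $O$ by at most $\frac14$, so all gates remain exact.
The output unit settles at $F_\zeta(v)$ within $O(D\log(dn))$ steps, and hence inside $W$.

The stored iterates can thus be computed in polynomial time from $v$ and $F_\zeta(v)$.
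Given an oracle, simulate the training data, run the learner, and draw one sample.
Accept if the sample's query is new and its output unit agrees with the oracle.
For $F_\zeta$, the acceptance probability is at least $\frac34-N2^{-m}$.
For a random function it is at most $\frac12$, which contradicts pseudorandomness.\qed
\end{proof}

Part (b) applies to the $k$-neighborhood whenever $n-k\ge d^\alpha$, whereas one random pair of consecutive iterates already permits efficient learning.

The argument for part (a) also explains why we work with non-convex problems.
Suppose the QPs are known to be uniformly strongly convex and the runs return exact minimizers.
The optimality conditions are linear in $w$, and strong convexity is a convex constraint on $w$.
The solutions alone then give risk $p/(N+1)$, as in inverse optimization~\cite{bertsimas}.
The dependence on $n$ arises when the learner must also predict which local minimizer the solver selects.

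\section{Conclusion}\label{sec:conclusion}

For PGD on box-constrained QPs, the effective gap of the retention rule determines, up to logarithmic factors, the worst-case number of runs needed to learn the distribution of solutions.
The last $k$ iterates have the largest effective gap of any $k$ fixed intermediate times.
Uniformly random times are optimal and reduce the dependence on the run length from $n$ to $\sqrt{n/k}$.
These are worst-case statements for exactly stored iterates, and they do not rule out the benefits of $k$-neighborhoods observed on particular problems~\cite{glens}.
It remains open whether the square-root rate can be attained in polynomial time, and how the answer changes for noisy iterates or for rules that inspect a run before choosing what to store.

\begin{thebibliography}{99}

\bibitem{altabaa}
Altabaa, A., Lafferty, J., Montasser, O.: Optimal autoregressive chain-of-thought learning via bagging. arXiv:2611.21597 (2026)

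\bibitem{bpr}
Basu, S., Pollack, R., Roy, M.F.: Algorithms in Real Algebraic Geometry. Springer, 2nd edn. (2006)

\bibitem{beeson2024}
Beeson, R., Li, A., Sinha, A.: Global search of optimal spacecraft trajectories using amortization and deep generative models. arXiv:2412.20023 (2024)

\bibitem{bertsimas}
Bertsimas, D., Gupta, V., Paschalidis, I.C.: Data-driven estimation in equilibrium using inverse optimization. Mathematical Programming \textbf{153} (2015)

\bibitem{brukhim}
Brukhim, N., Carmon, D., Dinur, I., Moran, S., Yehudayoff, A.: A characterization of multiclass learnability. In: FOCS (2022)

\bibitem{calafiore}
Calafiore, G., Campi, M.C.: Uncertain convex programs: randomized solutions and confidence levels. Mathematical Programming \textbf{102} (2005)

\bibitem{fearnley}
Fearnley, J., Goldberg, P.W., Hollender, A., Savani, R.: The complexity of computing KKT solutions of quadratic programs. In: STOC (2024)

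\bibitem{goldberg}
Goldberg, P.W., Jerrum, M.R.: Bounding the Vapnik--Chervonenkis dimension of concept classes parameterized by real numbers. Machine Learning \textbf{18} (1995)

\bibitem{ggm}
Goldreich, O., Goldwasser, S., Micali, S.: How to construct random functions. Journal of the ACM \textbf{33} (1986)

\bibitem{hanneke}
Hanneke, S., Mehalel, I., Moran, S.: Sample complexity of autoregressive reasoning: Chain-of-thought vs.\ end-to-end. arXiv:2604.12013 (2026)

\bibitem{hill}
H\aa stad, J., Impagliazzo, R., Levin, L.A., Luby, M.: A pseudorandom generator from any one-way function. SIAM Journal on Computing \textbf{28} (1999)

\bibitem{heintz}
Heintz, J.: Definability and fast quantifier elimination in algebraically closed fields. Theoretical Computer Science \textbf{24} (1983)

\bibitem{joshi}
Joshi, N., Vardi, G., Block, A., Goel, S., Li, Z., Misiakiewicz, T., Srebro, N.: A theory of learning with autoregressive chain of thought. In: COLT (2025)

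\bibitem{demos}
Joshi, N., et al.: Learning to answer from correct demonstrations. arXiv preprint (2025)

\bibitem{kearns}
Kearns, M., Mansour, Y., Ron, D., Rubinfeld, R., Schapire, R.E., Sellie, L.: On the learnability of discrete distributions. In: STOC (1994)

\bibitem{koiran}
Koiran, P., Sontag, E.D.: Vapnik--Chervonenkis dimension of recurrent neural networks. Discrete Applied Mathematics \textbf{86} (1998)

\bibitem{source}
Li, A., Beeson, R.: Complexity bounds and approaches to learning projected gradient descent solver iterates. arXiv:2607.22467 (2026)

\bibitem{diffusolve}
Li, A., Ding, Z., Dieng, A.B., Beeson, R.: DiffuSolve: Diffusion-based solver for non-convex trajectory optimization. In: Learning for Dynamics \& Control. PMLR, vol.~283 (2025)

\bibitem{glens}
Li, A., Stellato, B., Beeson, R.: GLENS: Global search via learning from solver iterates with diffusion models. arXiv:2606.00366 (2026)

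\bibitem{zli}
Li, Z.: The optimal sample complexity of learning autoregressive chain-of-thought. arXiv:2607.07423 (2026)

\bibitem{littlestone}
Littlestone, N., Warmuth, M.K.: The weighted majority algorithm. Information and Computation \textbf{108} (1994)

\bibitem{milnor}
Milnor, J.: On the Betti numbers of real varieties. Proceedings of the AMS \textbf{15} (1964)

\bibitem{pan}
Pan, S., Castellano, A., Shen, Z., Mallada, E.: Memory-computation tradeoffs in semi amortized parametric optimization. arXiv:2607.20769 (2026)

\bibitem{sambharya}
Sambharya, R., Hall, G., Amos, B., Stellato, B.: Learning to warm-start fixed-point optimization algorithms. Journal of Machine Learning Research \textbf{25} (2024)

\bibitem{siegelmann}
Siegelmann, H.T., Sontag, E.D.: On the computational power of neural nets. Journal of Computer and System Sciences \textbf{50} (1995)

\bibitem{sima}
\v{S}\'{\i}ma, J., Orponen, P.: Continuous-time symmetric Hopfield nets are computationally universal. Neural Computation \textbf{15} (2003)

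\bibitem{warren}
Warren, H.E.: Lower bounds for approximation by nonlinear manifolds. Transactions of the AMS \textbf{133} (1968)

\end{thebibliography}

\end{document}
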